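# Prior-free clock auctions without estimation: decoy bids and the optimal rate in regular markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prior-free clock auctions learn when to stop from losing bids, and losing bids are cheap to fake. We ask whether asymptotic profit maximization is possible when no trader can ever gain from *decoys*, that is, from additional bids that do not trade. In two-sided markets with independent, bounded, regular types, it is. We construct a deterministic clock auction that estimates nothing: its moves depend only on the current prices and the current numbers of active agents. Its stopping set comes from Besicovitch's construction for the Kakeya problem. With order $N$ agents on each side and densities bounded above and below, it forgoes a share $O(1/\sqrt{\ln N})$ of the Bayesian optimal profit. For wide enough bounds, this is the best worst-case rate among anonymous, strategy-proof, decoy-proof uniform-price mechanisms. If the mechanism must also resist fake bids that trade, then no mechanism in this class is asymptotically optimal.

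*JEL classification:* C72; D44; D47

*Keywords:* Asymptotic optimality; False-name bids; Besicovitch sets

## 1. Introduction

Loertscher and Marx (2020) show that a market maker who does not know the distributions of values and costs can earn asymptotically the Bayesian optimal profit with a clock auction. Their auction estimates the virtual types of the marginal traders from the spacings between recent exit prices. The estimates use only agents who have left, so an agent who trades cannot influence them with her own bid.

She can, however, influence them with other bids. A burst of exits at nearly equal prices drives the estimated spacings towards zero and makes stopping look profitable. The identities that produce the burst pay nothing and deliver nothing, so checking identities at settlement does not expose them. We call such bids *decoys*.

An auction is safe from decoys if it forgets the past and stops according to a schedule, fixed in advance, that lists acceptable prices for each quantity. But the optimal quantity depends on the slopes of demand and supply, and a single point on a curve does not reveal its slope. It would therefore seem that a designer must choose between learning and immunity to decoys.

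In this paper, we show that in regular markets the designer can have both, and we determine the cost. One deterministic schedule is asymptotically optimal for every regular pair of distributions (Theorem 1). As the clocks advance, quantity and profit trace out a path. The schedule places obstacles in its way, arranged so that a rising path almost always misses them and a falling path soon hits one. With order $N$ agents on each side and densities bounded above and below, the share of profit lost is $O(1/\sqrt{\ln N})$.

This slow rate cannot be improved. For wide enough bounds on the densities and market sizes, it is optimal in the worst case among all anonymous, strategy-proof, decoy-proof uniform-price mechanisms (Theorem 2). These include sealed-bid mechanisms and clock auctions with unlimited memory, and the bound extends to lotteries over them. Finally, asymptotic optimality becomes impossible in this class if fake bids are allowed to trade (Proposition 2).

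The paper contributes to the literature on prior-free profit maximization. Segal (2003), Baliga and Vohra (2003), and Loertscher and Marx (2020) obtain asymptotic optimality when each agent has one identity, in Segal's one-sided setting at polynomial rates. Goldberg and Hartline (2003) show that truthful, envy-free auctions cannot be constant-competitive on worst-case bid profiles. Our clock format follows McAfee (1992) and Loertscher and Marx (2020). On its incentive properties, see Li (2017) and Milgrom and Segal (2020).

Decoy-proofness is a weakening of false-name-proofness (Yokoo et al., 2004), in the spirit of Conitzer's (2007) limited verification of identities. The false-name-proof double auction of Yokoo et al. (2005) uses a threshold price that is set in advance. Lavi et al. (2017) study approximate incentive guarantees for prior-free monopoly pricing when bids can be split. Pan et al. (2024) characterize non-wasteful, symmetric Sybil-proof mechanisms for one item, and Komo et al. (2024) study fake bids by the seller. We know of no earlier clock auction that is both asymptotically optimal without a prior and exactly immune to fake losing bids.

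The geometric tools are classical. Lemma 1 is a dual form of the construction of Besicovitch (1928) and Perron (1928), with a binary parametrization like that of Keich (1999). Sets with large shadows in some directions and small shadows in others underlie Falconer's (1986) "digital sundial"; see Chang et al. (2023) for a version with curves. Our lower bound adapts the second-moment argument of Córdoba (1977).

Section 2 describes the setup, and Section 3 presents the two theorems. Section 4 considers fake bids that trade, and Section 5 concludes. Longer proofs are in the Appendix.

## 2. Setup

There are $n$ buyers with unit demands and $m$ sellers with unit capacities. The designer maximizes profit and knows only that types lie in $[0,1]$. Values are drawn from $F$ and costs from $G$, all independently. We write $v_{(j)}$ for the $j$-th highest value and $c_{[j]}$ for the $j$-th lowest cost.

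We call $(F,G)$ *regular* if it satisfies the baseline assumptions of Loertscher and Marx (2020). That is, the densities $f$ and $g$ are continuous and positive on supports $[\underline v,\overline v]$ and $[\underline c,\overline c]$ with $\overline c\ge\overline v>\underline c\ge\underline v$, and the virtual types
$$\Phi(v)=v-\frac{1-F(v)}{f(v)}\qquad\text{and}\qquad\Gamma(c)=c+\frac{G(c)}{g(c)}$$
are increasing.

### 2.1. Asymptotic optimality

Let OPT be the expected profit of the Bayesian optimal mechanism. A mechanism is *asymptotically optimal* if, for every regular pair, its expected profit divided by OPT tends to one as $n$ and $m$ grow in any fixed proportion.

To measure rates, fix $K\ge1$. Let $\mathcal R_K(N)$ be the set of regular markets with $N\le n,m\le KN$, with $\overline v-\underline c\ge1/K$, and with densities in $[1/K,K]$ on their supports. The *loss* of a mechanism is
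$$\mathcal L_K(N)=\sup_{\mathcal R_K(N)}\frac{\mathrm{OPT}-\mathbb E[\text{profit}]}{N}.$$
For large $N$, OPT lies between two positive multiples of $N$ on $\mathcal R_K(N)$ (see the Appendix). Hence the loss has the same order as the worst-case share of profit forgone. Every regular pair and every proportion is covered by some $K$.

### 2.2. Uniform-price mechanisms and decoys

A *uniform-price mechanism* assigns to every finite profile of bids two prices $p^B,p^S\in[0,1]$ and equally many trading buyers and sellers. Buyers who bid above $p^B$ trade, and those who bid below it do not. The reverse holds for sellers and $p^S$. Traders pay or receive the price on their side, and no other payments are made.

We include in this definition that truthful bidding is a dominant strategy and that names are used only to break ties between equal bids. Anonymous clock auctions with one clock per side are examples, as is the Bayesian optimal mechanism.

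**Definition.** A mechanism is *decoy-proof* if, whenever bids are added to a profile on either side and none of the added bids trades, no agent in the original profile obtains a higher payoff than before.

We will use two immediate facts. The first follows from strategy-proofness and the second from decoy-proofness.

**(W)** If the bid of a trading buyer is changed to any number above $p^B$, she still trades and $p^B$ is unchanged.

**(D)** If some buyer bids above $p^B$, then deleting nontrading buyers does not raise $p^B$.

### 2.3. Schedule auctions

A *schedule* specifies closed, possibly empty, sets $B_k,S_k\subseteq[0,1]$ for each quantity $k\ge1$. In the corresponding *schedule auction*, the buyer clock rises from 0 and the seller clock falls from 1. An agent exits when her clock reaches her type. The rules are as follows.

- If either side has no active agents, the auction ends without trade.
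- Otherwise, if one side has more active agents than the other, its clock advances.
- If both sides have $k\ge1$ active agents, the buyer clock advances when $p^B\notin B_k$, and the seller clock advances when $p^B\in B_k$ and $p^S\notin S_k$. When $p^B\in B_k$ and $p^S\in S_k$, the active agents trade at these prices.

This is a clock auction, so truthful exit is obviously dominant and traders do not reveal their types. It keeps no record of past exits or of the initial numbers of agents.

Say that $(k,p^B,p^S)$ *clears* if exactly $k$ buyers have values above $p^B$ and exactly $k$ sellers have costs below $p^S$. A clearing triple is *admissible* if $p^B\in B_k$ and $p^S\in S_k$.

**Proposition 1.** *If an admissible triple exists, a schedule auction ends at one that has the largest quantity, the lowest buyer price, and the highest seller price among all admissible triples. Every schedule auction is decoy-proof.*

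**Proof.** Let $(k,\hat p^B,\hat p^S)$ be admissible, and suppose that neither clock has passed its price in this triple. If the buyer clock is at $\hat p^B\in B_k$, then $k$ buyers and at least $k$ sellers are active, so the buyer clock does not advance. The same reasoning applies to the seller clock. Thus the clocks never pass an admissible triple. Because trade occurs only at admissible triples, the first claim follows.

If added bids do not trade, the triple at which the enlarged profile trades is also admissible for the original profile. By the first claim, everyone who trades with the decoys also trades without them, at a price that is no worse. ∎

The proof does not use that the original bids are truthful, so combining decoys with a misreport does not help either.

## 3. Asymptotically optimal decoy-proof clock auctions

### 3.1. Stopping without estimation

When the quantity falls by one unit, profit falls on average by the marginal virtual surplus $\psi=\Phi-\Gamma$. The auction should continue while $\psi<0$ and stop once $\psi>0$. We therefore need a set that catches lines of slope $-\psi$ in the second case but rarely in the first.

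For an integer $d\ge1$, consider the following union of $2^d$ horizontal segments in $[0,1]^2$:
$$E_d=\Big\{\sum_{i=1}^d\omega_i2^{-i}\Big(\frac id,\,1-\frac id\Big)+(x,0):\ \omega\in\{0,1\}^d,\ 0\le x\le2^{-d}\Big\}.$$
The line $x\mapsto y-\psi x$ meets $E_d$ exactly when $y$ lies in the *shadow*
$$E_d(\psi)=\{e_2+\psi e_1:(e_1,e_2)\in E_d\}.$$

**Lemma 1.** *If $0\le\psi\le1$, then $E_d(\psi)$ is a subset of $[0,1]$ of measure $\psi$. If $\psi\le0$, then $E_d(\psi)$ is covered by at most $2^d$ intervals of total length at most $3(1-\psi)/d$.*

**Proof.** See the Appendix.

We embed copies of $E_d$ in short blocks of quantities, which we call *gates*. For each integer of the form $k=\lfloor\exp(\ell^{2/3})\rfloor$, with $\ell=\ell_0,\ell_0+1,\dots$, put
$$d=\lfloor\tfrac1{24}\log_2k\rfloor,\qquad M=4^d,\qquad w=M^4.$$
Gate $k$ consists of the quantities $k-t$ with $0\le t<w$. We have $w\le k^{1/3}$, and the distance to the next gate is asymptotic to $\frac23k/\sqrt{\ln k}$. Choose $\ell_0$ so that the gates are disjoint and $d\ge1$.

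Let $\|x\|$ be the distance from $x$ to the nearest integer. For a quantity $j=k-t$ in gate $k$, write $t$ in base $M$ as
$$t=aM^3+bM^2+sM+z.$$
Call $j$ *open* if some $(e_1,e_2)\in E_d$ satisfies
$$\Big|\frac aM-e_1\Big|\le\frac1M\qquad\text{and}\qquad\Big\|\frac{b-s}M-e_2\Big\|\le\frac2M.\tag{1}$$
For open $j$, set
$$B_j=\Big\{p\in\Big[\frac zM,1\Big]:\Big\|\frac{jp}w-\frac bM\Big\|\le\frac3M\Big\},\qquad S_j=\Big\{p\in\Big[0,\frac zM\Big]:\Big\|\frac{jp}w-\frac sM\Big\|\le\frac3M\Big\}.\tag{2}$$
For all other quantities, both sets are empty.

The digit $a$ records the position within the gate. The digits $b$ and $s$ run through the possible values of revenue and expenditure modulo $w$, which allows a condition on profit to be checked separately on the two sides. The digit $z$ ensures that $p^B\ge p^S$.

**Theorem 1.** *The schedule auction defined by (1) and (2) is decoy-proof and never runs a deficit. For every $K$, there is a constant $A_K$ such that*
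$$\mathcal L_K(N)\le\frac{A_K}{\sqrt{\ln N}}\qquad\text{for all }N\ge2.$$
*In particular, this one auction is asymptotically optimal for every regular pair $(F,G)$.*

**Sketch of proof and intuition.** The full proof is in the Appendix. A gate is long enough for the profit path to be almost straight within it. It is also short enough for sampling noise to spread out the height of the path modulo $w$, which is why the auction need not randomize. By Lemma 1, a gate stops a rising path with probability $O(1/\ln N)$ and a falling path with probability proportional to its rate of decline.

With $L$ gates in the relevant range, the probability of stopping early is thus $O(L/\ln N)$, and the expected share of profit lost after the peak is $O(1/L)$. The spacing of the gates balances these terms at $L\approx\sqrt{\ln N}$. □

### 3.2. The cost of decoy-proofness

Decoy-proofness does not require a mechanism to forget the losing bids. It requires only that more of them never help a trader. Nevertheless, using these bids, or even the winning ones, cannot improve the rate.

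**Theorem 2.** *There are constants $c_0>0$ and $N_0$ such that every decoy-proof uniform-price mechanism, and every lottery over such mechanisms, satisfies*
$$\mathcal L_K(N)\ge\frac{c_0}{\sqrt{\ln N}}\qquad\text{for all }K\ge100\text{ and }N\ge N_0.$$

**Sketch of proof and intuition.** Take $L\approx\sqrt{\ln N}$ markets whose profit functions peak sharply at different prices. A mechanism with loss much smaller than $1/L$ must usually select a price close to the peak in each of them.

Now delete buyers at random so as to obtain a thin market in which all these prices are too low. By (W) and (D), each of the original outcomes forces a low price in the thin market for a particular number of high-value buyers. There are order $LN$ such constraints and order $N$ possible numbers. The mechanism performs well only if many constraints fall on the same number. When the deletion rate is random, each constraint coincides with only $O(\ln N)$ others in expectation. The price in the thin market is therefore too low with probability at least of order $L/\ln N\approx1/L$. The details are in the Appendix. □

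### 3.3. Discussion

Theorem 1 is a possibility result. Its constants are far too large for the schedule to be used in practice. The practical message is in Theorem 2: a uniform-price mechanism whose worst-case loss vanishes polynomially can be manipulated by decoys. A decoy-proof one needs a market of size exponential in $1/\varepsilon^2$ to guarantee a loss of $\varepsilon$.

The lower bound is a worst case over distributions and over market sizes between $N$ and $KN$. Some uncertainty about size is essential, because a designer who knew $n$ and $m$ could detect decoys by counting the bids.

## 4. Extension to fake bids that trade

Suppose that identities are not checked even at settlement. Call a mechanism *false-name-proof* if no buyer can gain by submitting additional buyer bids, paying for any units that they win, and discarding those units. This property also implies (D).

**Proposition 2.** *No false-name-proof uniform-price mechanism, and no lottery over such mechanisms, is asymptotically optimal.*

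**Proof.** See the Appendix.

The reason is that, in such a mechanism, removing any number of buyers can at most double the price paid by a remaining high-value buyer, whereas the optimal price can rise by more.

## 5. Conclusions

In regular markets, a clock auction needs no record of exit prices to be asymptotically optimal, and it can be made exactly immune to fake losing bids. Under uniform pricing, the best worst-case loss compatible with this immunity is of order $1/\sqrt{\ln N}$. We leave open whether faster rates are possible with discriminatory prices, or when decoys need only be unprofitable in expectation over a secret randomization.

## Appendix. Proofs

**Proof of Lemma 1.** Put $\beta_i=1-(1-\psi)i/d$, so that $\beta_d=\psi$. The shadow consists of the points $\sum_i\omega_i2^{-i}\beta_i+\beta_dx$ with $0\le x\le2^{-d}$.

If $0\le\psi\le1$, then $1\ge\beta_1\ge\dots\ge\beta_d\ge0$. Hence the shadow lies in $[0,1]$, and
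$$2^{-i}\beta_i\ge\sum_{l>i}2^{-l}\beta_l+2^{-d}\beta_d\quad\text{for all }i.$$
Applying this at the first digit in which two words $\omega$ differ shows that the $2^d$ intervals have disjoint interiors. Each has length $2^{-d}\psi$.

If $\psi\le0$, let $j=\lfloor d/(1-\psi)\rfloor$. For $i>j$, and for $i=d$, we have $|\beta_i|\le(1-\psi)(i-j)/d$. The points with given $\omega_1,\dots,\omega_j$ therefore lie in an interval of length at most
$$\frac{1-\psi}d\,2^{-j}\Big(\sum_{l\ge1}l2^{-l}+(d-j)2^{-(d-j)}\Big)\le\frac{3(1-\psi)}d\,2^{-j}.$$
There are $2^j$ such intervals. ∎

**Proof of Theorem 1.** Decoy-proofness follows from Proposition 1, and (2) rules out deficits. Since $\mathrm{OPT}\le KN$, we may assume that $N$ is large. Implied constants depend only on $K$. Types are almost surely distinct.

*Preliminaries.* Let $V(u)=F^{-1}(1-u)$ and $C(u)=G^{-1}(u)$. Their derivatives have absolute values in $[1/K,K]$. The function $\phi(u)=(uV(u))'=\Phi(V(u))$ is decreasing with values in $[-K,1]$. The function $\gamma(u)=(uC(u))'=\Gamma(C(u))$ is increasing with values in $[0,1+K]$. For $0\le x\le\bar q=\min\{n,m\}$, define
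$$\Pi(x)=x\,[V(x/n)-C(x/m)],\qquad\Psi(x)=\Pi'(x)=\phi(x/n)-\gamma(x/m).$$
With $\kappa=1/(16K^3)$, we have
$$\Psi(x)\ge\frac1{2K}\ \text{ for }x\le2\kappa N,\qquad V(x/n)-C(x/m)\le-\frac1{2K^2}\ \text{ for }x\ge\bar q-4\kappa N.\tag{3}$$
The first bound follows from $\Psi(x)\ge\overline v-\underline c-4Kx/N$. For the second, the ordering of the supports makes the difference at most $-1/K^2$ at $\bar q$, and the difference is $2K/N$-Lipschitz. Thus $\Pi$ is maximized at some $q^*\in(2\kappa N,\bar q-4\kappa N)$ with $\Psi(q^*)=0$.

OPT is the expected virtual surplus of the optimal mechanism (Myerson, 1981). If that mechanism makes $x$ trades in expectation, monotonicity of $\phi$ and $\gamma$ gives
$$\mathrm{OPT}\le n\int_0^{x/n}\phi-m\int_0^{x/m}\gamma=\Pi(x)\le\Pi(q^*).$$

Write $v_{(j)}=V(U_j)$ and $c_{[j]}=C(U'_j)$, where $(U_j)$ and $(U'_j)$ are increasing uniform order statistics. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(\max_j|U_j-j/n|>x)\le2e^{-2nx^2}$, and likewise for sellers. So the largest difference between $j(p^B-p^S)$ and $\Pi(j)$, over clearing triples with $j<\bar q$, has expectation $O(\sqrt N)$. In particular, always trading $\lfloor2\kappa N\rfloor$ units shows that OPT is at least a positive multiple of $N$, as claimed in Section 2.1.

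Let $Q$ be the quantity traded by our auction. Trade requires $v_{(Q)}>c_{[Q]}$, so (3) implies that $\Pr(Q\ge\bar q-2\kappa N)$ is exponentially small. With $\lambda=\sqrt{\ln N}$, it remains to show that
$$\mathbb E[\Pi(q^*)-\Pi(Q)]=O(N/\lambda).\tag{4}$$
Call gate $k$ *interior* if $\kappa N\le k\le\bar q-\kappa N$. Let $H_k$ be the event that an admissible triple has its quantity in gate $k$.

*Part 1: Straight paths.* Fix an interior gate $k$. Suppose that there are numbers $y^B,y^S,\phi_0,\gamma_0$ such that every clearing triple $(k-t,p^B,p^S)$ with $0\le t<w$ satisfies
$$\Big|\frac{(k-t)p^B}w-y^B+\phi_0\frac tw\Big|\le\frac1M,\qquad\Big|\frac{(k-t)p^S}w-y^S+\gamma_0\frac tw\Big|\le\frac1M.\tag{5}$$
Put $y=y^B-y^S$ and $\psi=\phi_0-\gamma_0$. We make two claims.

(a) If $H_k$ occurs, then $y$ is within $(10+2|\psi|)/M$ of $E_d(\psi)+\mathbb Z$.

(b) If $0\le\gamma_0\le\phi_0\le1$, $v_{(k+1)}-c_{[k+1]}\ge1/M$, and $y\in E_d(\psi)+\mathbb Z$, then $H_k$ occurs.

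For (a), take an admissible triple. By (2) and (5), $\|y-\psi t/w-(b-s)/M\|\le8/M$. The point $(e_1,e_2)$ in (1) then satisfies $\|y-\psi t/w-e_2\|\le10/M$ and $|t/w-e_1|\le2/M$, which proves the claim.

For (b), take $(e_1,e_2)\in E_d$ with $y\equiv e_2+\psi e_1\pmod 1$. Choose a digit $a$ with $|a/M-e_1|\le1/M$, and let
$$b\equiv\lfloor My^B-\phi_0a\rfloor,\qquad s\equiv\lfloor My^S-\gamma_0a\rfloor\pmod M,\qquad z=\lceil Mc_{[k+1]}\rceil.$$
Then $c_{[k+1]}\le z/M<v_{(k+1)}$, so $z\le M-1$. Let $t$ have these four digits. Modulo 1, the number $(b-s)/M$ is within $1/M$ of $y-\psi a/M$, which is within $1/M$ of $e_2$. Thus $k-t$ is open.

Any clearing prices for this quantity satisfy $p^S\le z/M\le p^B$. Moreover, $(k-t)p^B/w$ is within $1/M$ of $y^B-\phi_0t/w$, hence within $2/M$ of $y^B-\phi_0a/M$, and hence within $3/M$ of $b/M$ modulo 1. The same holds for sellers, so the triple is admissible.

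*Part 2: Stopping probabilities.* Let $\rho=\lceil N^{9/10}\rceil$. We show that every interior gate satisfies
$$\Pr(H_k)=O(1/\ln N)\qquad\text{if }k\ge q^*+4\rho,\tag{6}$$
$$\Pr(H_k,\ Q\le k)\ge K^{-2}\,\Psi(k+4\rho)\Pr(Q\le k)-O(N^{-1/30})\qquad\text{if }k\le q^*-4\rho.\tag{7}$$
Call an error *negligible* if it is $O(N^{-1/30})$.

Let $h=k+1+\rho$, and condition on all $U_j$ and $U'_j$ with $j\ge h$. All quantities in higher gates are at least $h$, so by Proposition 1 this determines whether $Q\le k$. Except with negligible probability, $nU_h$ and $mU'_h$ are within $\rho$ of $h$, and we assume that they are.

Conditionally, $u=U_{k+1}$ and $u'=U'_{k+1}$ are independent, and $u/U_h$ and $u'/U'_h$ have the $\mathrm{Beta}(k+1,\rho)$ distribution. The densities of $u$ and $u'$ are therefore unimodal and, by Stirling's formula, are $O(N/\sqrt\rho)=O(N^{11/20})$. The variables $nu$ and $mu'$ have means within $\rho$ of $k+1$ and variances $O(\rho)$. By Chebyshev's inequality, they are within $3\rho$ of $k$ except with negligible probability.

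Partition $[0,1]$ into *cells*, the level sets of $\lfloor kV(\cdot)/w\rfloor$. Cells have length at most $Kw/k$, and all but the two extreme ones have length at least $w/(Kk)$. Call a cell *good* if it meets two conditions:

- it lies in $[(k-4\rho)/n,(k+4\rho)/n]$;
- $\phi$ varies by at most $1/(2M)$ on the cell extended to the left by $w/k$.

Each point lies in $O(1)$ extended cells, and $\phi$ is bounded and monotone. So only $O(M)$ cells fail the second condition. Their total length is $O(M^5/N)=O(N^{-7/12})$. Since $11/20-7/12=-1/30$, the point $u$ lies in a good cell except with negligible probability. Define cells for $u'$ in the same way, using $C$, $\gamma$, and $m$. The same conclusion holds for $u'$.

Suppose that both cells are good. Let $\phi_0$ and $\gamma_0$ be the values of $\phi$ and $\gamma$ at their midpoints, and let $y^B=kV(u)/w$ and $y^S=kC(u')/w$. We verify (5) for buyers; the argument for sellers is identical.

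Given $u$, the variables $U_1,\dots,U_k$ are the order statistics of $k$ uniform draws from $[0,u]$. Put $u_t=u(1-t/k)$. Chernoff bounds for binomial variables with means at most $2w$ show that
$$|U_{k+1-t}-u_t|\le w^{2/3}/k\quad\text{for all }0\le t\le w,$$
except with probability $w\exp(-\Omega(w^{1/3}))$, which is negligible. A clearing buyer price for quantity $k-t$ lies between $V(U_{k+1-t})$ and $V(U_{k-t})$. Therefore
$$(k-t)\,|p^B-V(u_t)|\le2Kw^{2/3}\le\frac w{2M}.$$
In addition,
$$(k-t)V(u_t)=\frac ku\,u_tV(u_t)=kV(u)-\frac ku\int_{u_t}^u\phi,$$
which is within $w/(2M)$ of $kV(u)-t\phi_0$ because the cell is good. This proves (5).

It remains to examine the distribution of $y$. Replace the density of $u$ by its average on each cell. By unimodality, the $L^1$ change is at most twice the maximum density times the maximum cell length, which is negligible. Under the new distribution, condition on $u'$ and on a good cell for $u$. This fixes $\psi$ and $y^S$, while $y^B$ ranges over a unit interval with density in $[K^{-2},K^2]$. The same density bounds hold for $y$ modulo 1.

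If $k\ge q^*+4\rho$, good cells give $-2K-1\le\psi\le0$. By Lemma 1, the set in (a) has measure $O(1/d+2^d/M)=O(1/\ln N)$ modulo 1. This proves (6).

If $k\le q^*-4\rho$, good cells give $\psi\ge\Psi(k+4\rho)\ge0$, so $0\le\gamma_0\le\phi_0\le1$. They also give
$$V(u)-C(u')\ge\phi(u)-\gamma(u')+u/K\ge u/K\ge1/M.$$
By (b) and Lemma 1, the conditional probability of $H_k$ is at least $K^{-2}\Psi(k+4\rho)$, up to a negligible error. Integrating over the event $Q\le k$ proves (7).

*Part 3: The loss.* There are $O(\lambda)$ interior gates. Gates with $k>\bar q-\kappa N$ contain only quantities above $\bar q-2\kappa N$. So (6) gives $\Pr(Q\ge q^*+4\rho)=O(1/\lambda)$. Since $\Psi$ is bounded, outcomes with $Q>q^*$ contribute $O(N/\lambda+\rho)=O(N/\lambda)$ to (4).

Outcomes with $Q\le q^*$ contribute
$$\int_0^{q^*}\Psi(x)\Pr(Q\le x)\,dx,\tag{8}$$
where $0\le\Psi\le1$ on the range of integration. Let $k_1>\dots>k_J$ be the gates in $[\kappa N,q^*-4\rho]$, and put $\psi_i=\Psi(k_i+4\rho)$ and $P_i=\Pr(Q\le k_i)$. The event on the left of (7) is that the auction ends in gate $k$. These events are disjoint, so
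$$\sum_i\psi_iP_i=O(1).\tag{9}$$

We split the integral (8) into three ranges. The range $[k_1,q^*]$ has length $O(N/\lambda)$, which bounds its contribution.

By (3), order $\lambda$ of the numbers $\psi_i$ are at least $1/(2K)$. As $P_i\ge P_J$, (9) gives $P_J=O(1/\lambda)$. Thus $[0,k_J]$ contributes $O(N/\lambda)$.

Finally, each interval $[k_{i+1},k_i]$ has length $O(N/\lambda)$, and on it the integrand is at most
$$\Psi(k_{i+1})P_i\le\psi_iP_i+\big(\Psi(k_{i+1})-\Psi(k_i+4\rho)\big).$$
The terms in parentheses sum to at most 2, because each point lies in at most two of the intervals $[k_{i+1},k_i+4\rho]$. By (9), $[k_J,k_1]$ also contributes $O(N/\lambda)$. This proves (4). ∎

**Proof of Theorem 2.** It suffices to take $K=100$. Let $\varepsilon=\mathcal L_{100}(N)$ and $L=\lceil\sqrt{\ln N}\rceil$, with $N$ large. All constants in this proof are absolute.

*Part 1: Test markets.* There are $100N$ sellers with uniform costs on $[0,1]$. Buyers' values form a Poisson process on $[0,1]$ with intensity $N\nu$, where $\nu$ has one of two forms.

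- *Market $(i,z)$*, for $1\le i\le L$ and $z\in[1,2]$. With $x_i=0.7+i/(10L)$, the function $\nu$ equals $1$ on $[0,x_i)$, $10$ on $[x_i,0.9)$, and $10z$ on $[0.9,1]$. Put $p^*=x_i$.
- *Thin market $(\theta,z)$*, for $\theta\in[1/2,1]$ and $z\in[1,6]$. The function $\nu$ equals $\theta$ on $[0,0.9)$ and $10z$ on $[0.9,1]$. Put $p^*=0.9$.

Except with exponentially small probability, $N\le n\le100N$. Given $n$, values are independent with a nondecreasing step density taking values in $[1/14,10]$. Such a density is an $L^1$ limit of continuous nondecreasing densities with values in $[1/100,100]$, and those are regular. Profits are bounded by $100N$ in absolute value, so expected profits pass to the limit. Hence, in each test market, our mechanism earns at least as much as any uniform-price mechanism, less $\varepsilon N+o(1)$.

Let $D(p)=\int_p^1\nu$ and $\pi(p)=D(p)\,(p-D(p)/100)$. Uniformly in $p$, the number of buyers above $p$ differs from $ND(p)$, and the number of sellers below $p$ differs from $100Np$, by a random amount with mean $O(\sqrt N)$. At the final prices, both numbers are within one of the quantity traded. So every uniform-price mechanism satisfies
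$$\mathbb E[\text{profit}]=N\,\mathbb E[\pi(p^B)]+O(\sqrt N).\tag{10}$$
In particular, the clock auction that stops at quantity $\lfloor ND(p^*)\rfloor$ earns $N\pi(p^*)-O(\sqrt N)$.

We have $\pi'(p)=D(p)-\nu(p)\,(p-D(p)/50)$. To the left of $p^*$, we have $D\ge1$, $\nu\le1$, and $p\le0.9$, so $\pi'\ge0.1$. To the right, we have $\nu\ge10$, $D/\nu\le0.4$, $D\le6$, and $p\ge0.7$, so $\pi'\le-1$. It follows that, in every test market,
$$\mathbb E|p^B-p^*|\le\delta,\qquad\text{where }\delta=10\varepsilon+O(N^{-1/2}).\tag{11}$$
It suffices to show that $\delta$ is at least a positive multiple of $1/L$. We may therefore assume that $\delta\le1/(160L)$.

*Part 2: Coupling.* Let $\mathcal P$ be a Poisson process of intensity $N$ on $[0,0.9)$, and let $\mathcal P'$ be an independent one of intensity $9N$ on $[0.7,0.9)$. Put $\mathcal P_i=\mathcal P\cup(\mathcal P'\cap[x_i,0.9))$. Let $T_a$ consist of the first $a$ terms of an independent sequence of uniform draws from $[0.9,1]$. Let $\mathcal G$ be the $\sigma$-field generated by these objects, the sellers' costs, and the outcome of the lottery over mechanisms.

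Let $p_{i,a}$ be the buyer price when the buyers are $\mathcal P_i\cup T_a$, and define
$$\mathcal A=\{(i,a):1\le i\le L,\ N\le a\le2N,\ |p_{i,a}-x_i|\le1/(40L)\}.$$
Market $(i,z)$ is obtained by drawing $a$ independently from the Poisson distribution with mean $Nz$. If $z$ is uniform on $[1,2]$, then each value of $a$ has probability at most $1/N$, and $a\in[N,2N]$ with probability $1-o(1)$. By (11) and Markov's inequality, $\mathbb E|\mathcal A|\ge(3/4-o(1))LN$.

Let $\Omega_0\in\mathcal G$ be the event that every interval $I\subseteq[0.7,0.9)$ satisfies
$$|\mathcal P\cap I|\ge\tfrac12N|I|-c_1\ln N,\qquad|(\mathcal P\cup\mathcal P')\cap I|\le11N|I|+c_1\ln N.\tag{12}$$
For a large enough constant $c_1$, Chernoff bounds on intervals with endpoints in $N^{-1}\mathbb Z$ give $\Pr(\Omega_0)=1-o(1)$. Since $|\mathcal A|\le L(N+1)$,
$$\mathbb E\big[|\mathcal A|\,\mathbf 1_{\Omega_0}\big]\ge LN/2.\tag{13}$$

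Now draw $\theta$ uniformly from $[1/2,1]$, and obtain $\mathcal P^\theta$ by keeping each point of $\mathcal P$ independently with probability $\theta$. Let $\mathcal B$ be the set of integers $a'\in[N,5N]$ for which the buyer price at $\mathcal P^\theta\cup T_{a'}$ is at most $0.85$. For $(i,a)\in\mathcal A$, define
$$\sigma(i,a)=a+\big|\{x\in\mathcal P_i\setminus\mathcal P^\theta:x>p_{i,a}\}\big|.$$

We claim that, on $\Omega_0$, either $\sigma(i,a)$ or $\sigma(i,a)+1$ belongs to $\mathcal B$. Note that $0.7<p_{i,a}<0.85$, so both integers lie in $[N,5N]$ by (12). Start from $\mathcal P_i\cup T_a$. One at a time, replace the values in $\mathcal P_i\setminus\mathcal P^\theta$ that exceed $p_{i,a}$ by the next terms of the sequence defining $T_a$. By (W), the price does not change. At most one member of $\mathcal P_i\setminus\mathcal P^\theta$ has value exactly $p_{i,a}$. If she trades at this point, replace her value too. The remaining members of $\mathcal P_i\setminus\mathcal P^\theta$ do not trade, and by (D) deleting them does not raise the price. This proves the claim, and hence
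$$|\mathcal B|\ge|\sigma(\mathcal A)|/2\quad\text{on }\Omega_0.\tag{14}$$

*Part 3: Counting coincidences.* Condition on $\mathcal G$, within $\Omega_0$. Take $(i,a),(i',a')\in\mathcal A$. Let $I$ be the interval between their prices, open on the left and closed on the right, and let $X=|\mathcal P\cap I|$. The equality $\sigma(i,a)=\sigma(i',a')$ requires the number of retained points of $\mathcal P\cap I$ to take one particular value $e$. Its probability is therefore at most
$$2\int_0^1\binom Xe\theta^e(1-\theta)^{X-e}\,d\theta\le\frac2{X+1}.$$

Fix $(i,a)$ and sum over $(i',a')$. If $i'\ne i$, then $|I|\ge1/(20L)$, so by (12) the probability is $O(L/N)$. These pairs contribute $O(L^2)=O(\ln N)$.

If $i'=i$, equality requires
$$|a-a'|\le|\mathcal P_i\cap I|\le22X+23c_1\ln N.$$
For $|a-a'|\ge46c_1\ln N$, the probability is thus at most $88/|a-a'|$. There are $O(\ln N)$ other values of $a'$. So the pairs with $i'=i$ also contribute $O(\ln N)$.

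Let $\mu(i,a)$ be the number of elements of $\mathcal A$ with the same image under $\sigma$ as $(i,a)$. We have shown that $\mathbb E[\mu(i,a)\mid\mathcal G]\le c_2\ln N$. By Jensen's inequality,
$$\mathbb E\big[|\sigma(\mathcal A)|\mid\mathcal G\big]=\sum_{(i,a)\in\mathcal A}\mathbb E\Big[\frac1{\mu(i,a)}\,\Big|\,\mathcal G\Big]\ge\frac{|\mathcal A|}{c_2\ln N}.$$
Together with (13), (14), and $\ln N\le L^2$, this gives $\mathbb E|\mathcal B|\ge N/(4c_2L)$.

*Conclusion.* Draw $z$ uniformly from $[1,6]$ and $a'$ from the Poisson distribution with mean $Nz$, independently of everything else. Given $(\theta,z)$, the buyers $\mathcal P^\theta\cup T_{a'}$ form the thin market. An integer $j\in[N,5N]$ is drawn with probability
$$\frac1{5N}\Pr\big(N\le\mathrm{Gamma}(j+1,1)\le6N\big)\ge\frac1{15N}.$$
Thus $\Pr(p^B\le0.85)\ge1/(60c_2L)$. By (11), this probability is at most $20\delta$. So $\delta\ge1/(1200c_2L)$, as required. ∎

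**Proof of Proposition 2.** Fix a false-name-proof uniform-price mechanism, the sellers, and a set $Y$ of buyers that includes one with value $v$. We first show that, for every finite set $T$ of additional buyers,
$$p=p^B(Y\cup T)<v/2\quad\Longrightarrow\quad p^B(Y)\le2p.\tag{15}$$
We use induction on $|T|$, the case $T=\emptyset$ being trivial.

Take $\eta>0$ with $p+\eta<v/2$. Using (W), move the values in $T$ one at a time into $(p,p+\eta)$. If at any stage a member of $T$ does not trade, delete her using (D) and apply the induction hypothesis. Otherwise, once all have been moved, delete one member and let $p'$ be the new price. The buyer with value $v$ could restore the deleted bid and obtain $v-2p>0$. So she trades, and $p'\le2p$.

If $p'\ge p+\eta$, the other members of $T$ do not trade, and (D) gives $p^B(Y)\le2p$. If $p'<p+\eta$, the induction hypothesis gives $p^B(Y)\le2(p+\eta)$. Letting $\eta\to0$ proves (15).

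Now let $f(v)$ be proportional to $e^{-10v}$ on $[0,1]$, and choose an integer $A$ with $Af\ge2$. Consider two regular markets with the same $100AN$ sellers, whose costs are uniform on $[0,1]$. The large market has $AN$ buyers drawn from $f$, and the small market has $N$ uniform buyers. Because $f$ is a mixture with weight $2/A$ on the uniform density, the markets can be coupled so that the small one is contained in the large one with probability tending to one.

The argument for (10) applies to both markets, each with its own function $\pi$, which is continuous and has a unique maximizer. Asymptotic optimality therefore forces $p^B$ to converge in probability to that maximizer. At the maximizer, the virtual value equals the marginal virtual cost, which lies in $[0,1/50]$. In the large market, $\Phi(p)\ge p-0.1$, so the limit is at most $0.12$. In the small market, $\Phi(p)=2p-1$, so the limit is at least $1/2$. The highest value in the small market tends to one, so this contradicts (15). Since (15) holds for each outcome of a lottery, the same argument covers lotteries. ∎
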